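# A Short Proof of the Convergence Rate of Bootstrap Posterior Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian who trades posterior sampling for randomly weighted optimization needs to know that the optimizers land near the target. Nie and Ročková (2022) give a convergence rate for such optimizers under a general loss, a prior penalty, and iid or Dirichlet weights. We prove their theorem by applying Markov's inequality to a single integral. The proof is self-contained, treats both kinds of weights at once, and gives an explicit finite-sample bound. We also show that their complexity condition is degenerate as printed. We therefore work under the weaker, non-degenerate condition that their argument actually uses.

**Keywords:** Weighted Bootstrap, M-estimation, Rademacher Complexity.

## 1 Introduction

Optimization is often cheaper than posterior simulation. The weighted likelihood bootstrap (Newton and Raftery (1994)) exploits this by maximizing randomly re-weighted likelihoods. The idea has since been extended to loss functions (Lyddon et al. (2019)) and to objectives with a log-prior penalty (Newton et al. (2021)). The main theorem of Nie and Ročková (2022), their Theorem 4.3, says how fast the resulting posterior modes approach the minimizer of the expected loss. Their paper also contains a logically independent result on entire weighted posteriors, which is not considered here.

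The original proof has several stages. It replaces Dirichlet weights by independent Gamma variables, and truncates the random factor that this puts in front of the prior. It then cuts the parameter space into dyadic shells and splits the fluctuation on each shell into two processes. One is handled by a multiplier inequality and the other by a symmetrization lemma, both quoted from van der Vaart and Wellner (1996).

This note has two goals: (1) to give a direct proof, and (2) to clarify which complexity condition the result needs. The proof has no change of weights, no shells and no splitting. Its tools are the inequalities of Jensen and Markov, Tonelli's theorem and the weak law of large numbers.

Section 2 recalls the theorem. Section 3 states a finite-sample bound that implies it, and Section 4 gives two examples. The complete proof is in Appendices A.1 and A.2.

### 1.1 Notation

Let $[n]=\{1,\dots,n\}$ and $P_0f=\int f\,dP_0$. The symbols $\mathbb P$ and $\mathbb E$ refer to all sources of randomness jointly. The variables $\sigma_1,\sigma_2,\dots$ are iid uniform signs, independent of everything else. For a real random variable $\xi$, put $\|\xi\|_{2,1}=\int_0^\infty\sqrt{\mathbb P(|\xi|>t)}\,dt$. As in Nie and Ročková (2022), the estimator is taken to exist, and it and all suprema are taken to be measurable.

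## 2 Setting the Stage

The data $X_1,\dots,X_n$ are iid from $P_0$. The weights $\boldsymbol w=(w_1,\dots,w_n)$ are independent of the data and have average $\bar w$. The target $\theta_0$ minimizes the expected loss $P_0\ell(\theta;\cdot)$ over $\Theta$. For a prior density $\pi_n$ with $0<\pi_n(\theta_0)<\infty$, a bootstrap posterior mode is

$$
\hat\theta_{\boldsymbol w}\in\arg\min_{\theta\in\Theta}\Big\{\sum_{i=1}^n w_i\,\ell(\theta;X_i)-\log\pi_n(\theta)\Big\}. \tag{2.1}
$$

Write $f_\theta=\ell(\theta_0;\cdot)-\ell(\theta;\cdot)$, which equals $\log(p_\theta/p_{\theta_0})$ for $p_\theta=e^{-\ell(\theta;\cdot)}$. Given a semi-metric $d$ on $\Theta$ and a real function $h$ of $\theta$, define

$$
\|h\|_s=\sup_{\theta:\,d(\theta,\theta_0)<s}|h(\theta)|,
\qquad
\phi_k(s)=\frac1{\sqrt k}\,\mathbb E\Big\|\sum_{i=1}^k\sigma_if_\theta(X_i)\Big\|_s,
\qquad \phi_0=0 .
$$

Thus $\phi_k(s)$ is $\sqrt k$ times the local Rademacher complexity at radius $s$.

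### 2.1 The Rate Theorem

**Theorem 2.1** (Nie and Ročková (2022), Theorem 4.3). *Suppose the following hold.*

1. *(Curvature) $P_0f_\theta\le-d^2(\theta,\theta_0)$ for all $\theta\in\Theta$.*
2. *(Boundedness) $\sup_\theta|\ell(\theta;X)|<\infty$.*
3. *(Weights) Either the $w_i$ are iid with $\mathbb Ew_1=1$ and $\|w_1\|_{2,1}<\infty$, or $\boldsymbol w\sim n\times Dir(c,\dots,c)$ for a fixed $c>0$.*
4. *(Complexity) For some $C>0$ and $\gamma\in(0,2)$, and for all $n$, $\epsilon>0$ and $\lambda>1$,*
$$\phi_n(\epsilon)\le C\sqrt n\,\epsilon^2\qquad\text{and}\qquad\phi_n(\lambda\epsilon)\le\lambda^\gamma\phi_n(\epsilon).$$
5. *(Rate and prior) The sequence $\epsilon_n\to0$ satisfies $\phi_n(\epsilon_n)\le\sqrt n\,\epsilon_n^2$ and*
$$\eta_n:=\sup_{\epsilon\ge\epsilon_n}\ \sup_{\theta:\,\epsilon<d(\theta,\theta_0)\le2\epsilon}\ \frac1{n\epsilon^2}\log\frac{\pi_n(\theta)}{\pi_n(\theta_0)}\longrightarrow0 .$$

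*Then $\mathbb P\big(d(\hat\theta_{\boldsymbol w},\theta_0)>M_n\epsilon_n\big)\to0$ whenever $M_n\to\infty$.*

*Proof.* See Appendix A.2.

### 2.2 Reading the Complexity Condition

Taken literally, the two inequalities in (4) leave nothing to estimate.

**Lemma 2.2.** *Conditions (1) and (4) force $d(\theta,\theta_0)=0$ for every $\theta\in\Theta$.*

*Proof.* See Appendix A.3.

This lemma proves the printed statement, but it says nothing about the result that was intended, and **we do not use it**. The original proof draws two facts from (4):

$$\max_{k\in[n]}\phi_k(\epsilon_n)\le C\sqrt n\,\epsilon_n^2\qquad\text{and}\qquad\phi_k(2^j\epsilon_n)\le2^{\gamma j}\phi_k(\epsilon_n).$$

Each $\phi_k$ is non-decreasing. After enlarging $C$ by a factor of at most four, these facts therefore imply

$$
\max_{k\in[n]}\phi_k(s)\le C\sqrt n\,\epsilon_n^{2-\gamma}s^\gamma\qquad\text{for all }s\ge\epsilon_n. \tag{4$'$}
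$$

This is all that we assume about complexity. Section 4 shows that (4′) holds in ordinary models, and that the theorem becomes false if only $k=n$ is kept.

## 3 Theory

Rates for M-estimators are usually derived from a basic inequality and a local bound on an empirical process; van der Laan (2026) gives a recent account. Weighted bootstrap versions were developed by Ma and Kosorok (2005) and Cheng and Huang (2010).

The shortest route to Theorem 2.1 that we can assemble from the literature has two components. The first is the peeling theorem (van der Vaart and Wellner (1996), Theorem 3.2.5), adapted to the prior. The second is the multiplier inequality of Han and Wellner (2019, Theorem 1), which is proved through order statistics of the weights and summation by parts. We replace each component with an elementary integral.

The underlying ideas have clear precedents. Han and Wellner (2019) already show that dependence among the weights is harmless once the functions are centered. Decomposing a weight into its level sets is the classical source of the $L_{2,1}$ norm (Giné and Zinn (1984); Ledoux and Talagrand (1991), Chapter 10). Our integral over the radius is a continuous relative of peeling and of the ratio-type bounds of Giné and Koltchinskii (2006). The contribution here is the short argument that results from combining them.

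**Theorem 3.1.** *Fix $n$ and $\epsilon_n>0$. Suppose that (1) holds and that (4′) holds with $C>0$ and $\gamma\in(0,2)$. Suppose also:*

- *(3′) (Weights) The $w_i$ are identically distributed, with $W=\|w_1\|_{2,1}<\infty$. They may be dependent and may take either sign.*
- *(5′) (Prior) $\log[\pi_n(\theta)/\pi_n(\theta_0)]\le n\,d^2(\theta,\theta_0)/4$ whenever $d(\theta,\theta_0)>\epsilon_n$.*

*Then, for every $M\ge1$,*

$$
\mathbb P\big(d(\hat\theta_{\boldsymbol w},\theta_0)>M\epsilon_n\big)\le\mathbb P\big(\bar w<\tfrac12\big)+\frac{16\,CW}{2-\gamma}\,M^{\gamma-2}. \tag{3.1}
$$

*Proof.* See Appendix A.1.

The proof rests on a cancellation. A mode at distance $D$ from $\theta_0$ requires a fluctuation of order $nD^2$, and this fluctuation is visible in every ball of radius $s>D$. The measure $s^{-3}ds$ gives those radii total mass $1/(2D^2)$. The integrated fluctuation is therefore at least of order $n$, whatever the value of $D$, so there is no need to find out in which shell the mode lies.

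**Corollary 3.2.** *Theorem 2.1 remains true when (2) is dropped and (4) is weakened to (4′), with $C$ and $\gamma$ independent of $n$.*

*Proof.* See Appendix A.2.

**Remark 1** (Subgroup weights). The Gibbs posterior sampler of Nie and Ročková (2022) splits the data into $S$ equal blocks and gives each block one coordinate of an $S\times Dir(1,\dots,1)$ vector. For $1<S<n$ these weights fall outside (3). They do satisfy (3′), with $\bar w=1$ and with $W$ bounded uniformly in $S$ by the calculation in Appendix A.2. They therefore give the same rate.

**Remark 2** (Inexact optimization). The proof compares the objective in (2.1) only with its value at $\theta_0$. Consider an estimator, such as the output of a trained network, whose objective exceeds that value by at most $nM^2\epsilon_n^2/8$. Then (A.1) holds with $nD^2/8$ in place of the final $nD^2/4$, and (3.1) holds with 32 in place of 16.

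## 4 The Complexity Condition in Examples

### 4.1 Power-Law Complexity

If $\phi_k(s)\le Cs^\gamma$ for all $k$ and $s$, then (4′) holds with $\epsilon_n=n^{-1/(4-2\gamma)}$. For instance, take the loss $(x-\theta)^2$ with $\Theta=[-1,1]$, mean-zero data in $[-1,1]$ and the usual distance. Here $f_\theta(x)=2\theta x-\theta^2$, so (1) holds and $\phi_k(s)\le3s$. Under a uniform prior, Theorem 3.1 gives the rate $n^{-1/2}$.

### 4.2 Why Smaller Sample Sizes Matter

One might try to repair (4) by imposing its first inequality only for $\epsilon\ge\epsilon_n$. This gives (4′) for $k=n$ alone, which is not enough.

**Proposition 4.1.** *There is a model with a uniform prior and $n\times Dir(1,\dots,1)$ weights that satisfies (1), (2), (3), (5), the second inequality in (4), and the first inequality in (4) for all $\epsilon\ge\epsilon_n$, but for which*

$$\mathbb P\big(d(\hat\theta_{\boldsymbol w},\theta_0)>\epsilon_n\sqrt{\log n}\big)\to1 .$$

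*Proof.* See Appendix A.4.

## 5 Discussion

The rate of bootstrap posterior modes follows from one first-moment calculation. The weights enter only through their average and their marginal $L_{2,1}$ norm, so iid, Dirichlet and subgroup schemes share the same proof. Complexity must be controlled at sample sizes below $n$ because the observations with large weights form a subsample of their own.

## A Proofs

### A.1 Proof of Theorem 3.1

Put $r=M\epsilon_n$, $D=d(\hat\theta_{\boldsymbol w},\theta_0)$ and

$$
Z(s)=\Big\|\sum_{i=1}^nw_i\big(f_\theta(X_i)-P_0f_\theta\big)\Big\|_s,
\qquad
T=\int_r^\infty\frac{Z(s)}{s^3}\,ds .
$$

*A distant mode makes $T$ large.* Suppose that $D>r$ and $\bar w\ge1/2$. For every $s>D$, the definition (2.1) together with (1) and (5′) gives

$$
0\le\sum_{i=1}^nw_if_{\hat\theta_{\boldsymbol w}}(X_i)+\log\frac{\pi_n(\hat\theta_{\boldsymbol w})}{\pi_n(\theta_0)}
\le Z(s)-n\bar wD^2+\frac{nD^2}4
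\le Z(s)-\frac{nD^2}4. \tag{A.1}
$$

Hence $T\ge\frac{nD^2}{4}\int_D^\infty s^{-3}\,ds=n/8$.

*The mean of $T$ is small.* Let $(X_i')$ be an independent copy of the data, and let $\mathbb E'$ denote expectation with $\boldsymbol w$ held fixed. With $N_t=\#\{i:|w_i|>t\}$,

$$
\begin{aligned}
\mathbb E'Z(s)
&\overset{(a)}\le\mathbb E'\Big\|\sum_iw_i\big(f_\theta(X_i)-f_\theta(X_i')\big)\Big\|_s
\overset{(b)}\le2\,\mathbb E'\Big\|\sum_i|w_i|\,\sigma_if_\theta(X_i)\Big\|_s\\
&\overset{(c)}\le2\int_0^\infty\mathbb E'\Big\|\sum_{i:\,|w_i|>t}\sigma_if_\theta(X_i)\Big\|_s\,dt
\overset{(d)}=2\int_0^\infty\sqrt{N_t}\;\phi_{N_t}(s)\,dt .
\end{aligned}
$$

Here (a) is Jensen's inequality. For (b), exchanging $X_i$ with $X_i'$ flips the sign of the $i$th term and preserves the joint law. We may thus replace $w_i$ by $|w_i|\sigma_i$ and then use the triangle inequality. Step (c) is the triangle inequality applied to $|w_i|=\int_0^\infty\mathbb I(|w_i|>t)\,dt$. Step (d) holds because, given $\boldsymbol w$, the sum runs over $N_t$ iid observations.

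By Jensen's inequality, $\mathbb E\sqrt{N_t}\le\sqrt{n\,\mathbb P(|w_1|>t)}$. With (4′) this yields $\mathbb EZ(s)\le2CWn\,\epsilon_n^{2-\gamma}s^\gamma$ for all $s\ge\epsilon_n$. Markov's inequality and Tonelli's theorem now give

$$
\mathbb P\big(D>r,\ \bar w\ge\tfrac12\big)\le\frac8n\,\mathbb ET
\le16\,CW\epsilon_n^{2-\gamma}\int_r^\infty s^{\gamma-3}\,ds
=\frac{16\,CW}{2-\gamma}\,M^{\gamma-2}. \qquad\blacksquare
$$

### A.2 Proof of Corollary 3.2 and Theorem 2.1

We check the hypotheses of Theorem 3.1.

*Complexity.* The corollary assumes (4′). Under (4), it follows because, for $k\le n$ and $s\ge\epsilon_n$,

$$\phi_k(s)\le(s/\epsilon_n)^\gamma\phi_k(\epsilon_n)\le C\sqrt n\,\epsilon_n^{2-\gamma}s^\gamma .$$

*Prior.* If $\delta=d(\theta,\theta_0)>\epsilon_n$, then $\epsilon=\max(\epsilon_n,\delta/2)$ satisfies $\epsilon<\delta\le2\epsilon$. So (5′) holds as soon as $\eta_n\le1/4$, which is the case for all large $n$.

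*Weights.* In the iid case, $W$ is a finite constant and $\mathbb P(\bar w<1/2)\to0$ by the weak law of large numbers. In the Dirichlet case, $\bar w=1$ and

$$
\mathbb Ew_1^3=\frac{n^3\,c(c+1)(c+2)}{nc(nc+1)(nc+2)}\le B:=\frac{(c+1)(c+2)}{c^2}.
$$

Markov's inequality then gives $W\le1+\int_1^\infty\sqrt{B/t^3}\,dt=1+2\sqrt B$ for every $n$.

With $M=M_n\to\infty$, both terms on the right of (3.1) tend to zero. $\blacksquare$

### A.3 Proof of Lemma 2.2

For $\lambda>1$, condition (4) gives $\phi_1(\epsilon)\le\lambda^\gamma\phi_1(\epsilon/\lambda)\le C\epsilon^2\lambda^{\gamma-2}$. Letting $\lambda\to\infty$ shows that $\phi_1\equiv0$. For any $\theta$ and any $\epsilon>d(\theta,\theta_0)$, condition (1) then gives $d^2(\theta,\theta_0)\le P_0|f_\theta|\le\phi_1(\epsilon)=0$. $\blacksquare$

### A.4 Proof of Proposition 4.1

Let $X=(U,Y)$, where $U$ is uniform on $[0,1]$ and $Y$ is an independent uniform sign. Let $\Theta\subset\mathbb R^4$ consist of $\theta_0=0$ and all $\theta=(t,u,a,b)\in(0,1]\times[0,1]\times\{\pm1\}^2$. Take $\pi_n$ constant, $d(\theta,\theta')=|t-t'|$ and

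$$
-\ell(\theta;X)=f_\theta(X)=a\,t\,\mathbb I(U=u)+b\,t^{3/2}Y-t^2 .
$$

Then $|\ell|\le3$ and $P_0f_\theta=-t^2$, so (1) and (2) hold.

The $U_i$ are almost surely distinct, and $a$ and $b$ can be chosen to align the signs of the three terms of $\sum_i\sigma_if_\theta(X_i)$. With $\delta=\min(\epsilon,1)$ and $m_n=\mathbb E|\sum_{i\le n}\sigma_i|\le\sqrt n$, this gives

$$
\sqrt n\,\phi_n(\epsilon)=\delta+m_n\big(\delta^{3/2}+\delta^2\big).
$$

Both $\delta^{-3/4}$ and $\delta^{-1/4}+\delta^{1/4}$ decrease on $(0,1]$. Hence $\phi_n(\epsilon)/\epsilon^{7/4}$ decreases on $(0,\infty)$, which is the second inequality in (4) with $\gamma=7/4$. Set $\epsilon_n=9/n$. For $\epsilon\ge\epsilon_n$,

$$
\sqrt n\,\phi_n(\epsilon)\le\epsilon+2\sqrt n\,\epsilon^{3/2}\le\big(\tfrac19+\tfrac23\big)n\epsilon^2\le n\epsilon^2 .
$$

This gives the first inequality in (4) on that range. Since the prior is constant, it also gives (5).

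Let $w_*=\max_iw_i\le n$. Maximizing $\sum_iw_if_\theta(X_i)$ over $(u,a,b)$ leaves

$$
t\,w_*+t^{3/2}\Big|\sum_iw_iY_i\Big|-nt^2 .
$$

This function of $t$ is continuous on $[0,1]$ and strictly increasing on $[0,w_*/(2n)]$. A mode therefore exists, and every mode satisfies

$$d(\hat\theta_{\boldsymbol w},\theta_0)\ge\frac{w_*}{2n}=\frac{w_*}{18}\,\epsilon_n .$$

Finally, $w_*$ has the law of $\max_iz_i/\bar z$ for iid standard exponential variables $z_i$. So $w_*/\log n\to1$ in probability, and the claim follows. $\blacksquare$
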